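# Sharp bounds on sign constancy for the penalized Huber loss under mutual coherence

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized Huber loss yields a Basis Pursuit solution by extrapolation once its tuning constant is small enough. We quantify this statement for noiseless systems with $n$ unit columns, coherence at most $\mu<1/(2k-1)$, and a $k$-sparse solution with smallest non-zero magnitude $x_{\min}$. Let $\theta=k\mu/(1-(k-1)\mu)$ be fixed, let $k=o(\sqrt n)$, and put $\alpha=\theta^2/(2-\theta)^2$. In the worst case the critical tuning constant is $(1+o(1))\,kx_{\min}/(cn)$, where $c=\theta^2$ for $\theta\le1/2$ and $c=\theta/(4(1-\theta))$ otherwise. The worst-case number of sign vectors along the solution path is $2^{(\alpha+o(1))n}$, and the worst-case number of spurious non-zeros in the final sign vector is $(\alpha+o(1))n$. The lower bounds hold even for $k=1$. On the same systems the Lasso path is known to end in at most $k$ steps.

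**Keywords** Sparse solution · Basis pursuit · Huber loss function · Mutual coherence · Sign constancy · Regularization path · Linear complementarity

## 1 Introduction and Background

This paper determines how far the extrapolation results of Kızılkale and Pınar (2021) can be strengthened when the matrix is incoherent. Let $A\in\mathbb R^{m\times n}$ have rank $m<n$. The Basis Pursuit problem is

$$\min_x\{\|x\|_1: Ax=b\},\tag{1}$$

and its penalized Huber approximation, with tuning constant $\gamma>0$, is

$$\min_x\ \frac1{2\gamma}\|b-Ax\|_2^2+\sum_{i=1}^n\rho(x_i),\qquad \rho(z)=\begin{cases}z^2/(2\gamma)&|z|\le\gamma,\\ |z|-\gamma/2&|z|>\gamma.\end{cases}\tag{2}$$

Write $X^\gamma$ for the set of minimizers of (2). The *sign vector* $s=s^\gamma(x)$ has $s_i=\operatorname{sgn}(x_i)$ if $|x_i|>\gamma$, and $s_i=0$ otherwise. With $W=\operatorname{diag}(1-s_i^2)$, a point $x$ lies in $X^\gamma$ exactly when

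$$(A^TA+W)x=A^Tb-\gamma s.\tag{3}$$

Kızılkale and Pınar show that $x\in X^\gamma$ is an extreme point of $X^\gamma$ if and only if $A^TA+W$ is non-singular (their Lemma 3). They also show that, for all sufficiently small $\gamma$ and every extreme point $x$, the *extrapolated point*

$$x+\gamma d,\qquad (A^TA+W)d=s,\tag{4}$$

solves (1) (their Proposition 5). Under uniqueness assumptions the sign vector is eventually constant, and its support contains that of the solution of (1) (their Theorem 1). This leaves three questions. How small must $\gamma$ be? How many sign vectors can precede sign constancy? How much larger than the true support can the final support be?

We answer them under the classical coherence condition.

**Definition 1** Let $1\le k\le n$, $0<\theta<1$ and $\mu=\theta/(k+(k-1)\theta)$. An *$(n,k,\theta)$-instance* consists of

- a matrix $A\in\mathbb R^{m\times n}$ of rank $m<n$ whose columns $a_i$ are unit vectors with $|a_i^Ta_j|\le\mu$ for $i\ne j$, and
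- a vector $x_0\ne0$ whose support $S$ has at most $k$ elements.

We set $b=Ax_0$ and $x_{\min}=\min_{i\in S}|(x_0)_i|$.

Equivalently $\theta=k\mu/(1-(k-1)\mu)$, and $\theta<1$ is the condition $\mu<1/(2k-1)$. It makes $x_0$ the unique solution of (1) (Donoho and Elad 2003; Fuchs 2004).

The *critical value* $\gamma^*$ of an instance is the supremum of all $\bar\gamma$ such that (4) equals $x_0$ for every $\gamma<\bar\gamma$ and every extreme point of $X^\gamma$. An index $i\notin S$ is *spurious* for $x\in X^\gamma$ if $s_i^\gamma(x)\neq0$. Finally, $N$ denotes the number of distinct vectors $s^\gamma(x)$ with $\gamma>0$ and $x\in X^\gamma$. Our results involve the constants

$$\alpha=\frac{\theta^2}{(2-\theta)^2},\qquad c=\begin{cases}\theta^2&\theta\le\frac12,\\[2pt] \dfrac{\theta}{4(1-\theta)}&\theta>\frac12,\end{cases}\qquad \Lambda=\frac{cn}{k}+\frac5{1-\theta}.$$

We prove that every instance satisfies

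$$\gamma^*\ge\frac{x_{\min}}{\Lambda},\qquad N\le\frac{50n^2}{1-\theta}\,2^{\alpha n+9k},$$

and that no minimizer has more than $\alpha n+8k$ spurious indices. The main result is a construction showing that $c$ and $\alpha$ are best possible in all three bounds, for every fixed $\theta$ and every $k=o(\sqrt n)$.

The natural comparison is with the Lasso, $\min_x\frac12\|b-Ax\|_2^2+\gamma\|x\|_1$. On every instance, the formula of Fuchs (2004) shows that its solution has exactly the signs of $x_0$ for $\gamma<x_{\min}/2$. Donoho and Tsaig (2008) proved that its path reaches $x_0$ in at most $k$ steps. Neither guarantee depends on $n$, and our examples show that neither survives Huber smoothing.

Exponentially long paths are known in other settings: see Murty (1978) and Fathi (1979) for linear complementarity problems, Gärtner et al. (2012) for support vector machines, and Mairal and Yu (2012) for the Lasso. We borrow the reflection device behind such examples in Lemma 3. By the theorem of Donoho and Tsaig, however, no such Lasso example can be an instance in the sense of Definition 1.

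Problem (2) is itself known to be equivalent to a Lasso with matrix $(I+AA^T)^{-1/2}A$ (Grasmair and Naumova 2016; Chernozhukov et al. 2017), and Grasmair et al. (2017) use this to follow its path. The transformed matrix need not be incoherent. As for the critical value, finite thresholds for quadratically perturbed linear programs go back to Mangasarian and Meyer (1979). González-Sanz and Nutz (2024) express the threshold as a maximum over the vertices of the feasible polytope. To our knowledge, neither the worst-case threshold nor the worst-case path length of (2) under a coherence condition was previously known.

Sections 2 and 3 prove the guarantees. Section 4 gives the construction, and Sect. 5 deduces sharpness.

## 2 An a priori bound on the critical value

Let $\psi(z)=\max\{-1,\min\{z,1\}\}$, applied entrywise to vectors. In the variables $y=x/\gamma$ and $u=x_0/\gamma$, condition (3) becomes

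$$\psi(y)=A^TA(u-y).\tag{5}$$

This equation has a solution for every $u\in\mathbb R^n$, since it is the optimality condition of a coercive convex problem.

**Lemma 1** *Let $y$ solve (5) for $u$.*

*(a) If $y'$ solves (5) for $u'$, then $\|\psi(y)-\psi(y')\|_2\le\|u-u'\|_2$. In particular, $v(u):=\psi(y)$ and $Ay$ depend only on $u$.*

*(b) If $\psi(y+h)=\psi(y)$, then $y+h$ solves (5) for $u+h$.*

*Proof* Let $\Delta u,\Delta y,\Delta v$ denote the differences. As $\psi$ is non-decreasing and 1-Lipschitz, $\|\Delta v\|_2^2\le\Delta v^T\Delta y$. By (5),
$$\Delta v^T(\Delta u-\Delta y)=\|A(\Delta u-\Delta y)\|_2^2\ge0.$$
Hence $\|\Delta v\|_2^2\le\Delta v^T\Delta u$, which gives the inequality in (a). If $\Delta u=0$, then $\Delta v=0$ and the display gives $A\Delta y=0$. Part (b) is immediate. □

**Lemma 2** *In an $(n,k,\theta)$-instance, let $u$ vanish outside $S$ and let $y$ solve (5). Then*

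$$\sum_{i\notin S}\Big(|\psi(y_i)|-\frac\theta2\Big)^2\le\Big(1-\frac\theta2\Big)^2(\alpha n+8k),\tag{6}$$

$$|y_i-u_i|\le\Lambda-1\quad\text{for all } i\in S.\tag{7}$$

*Proof* Put $e=y-u$ and $D=\sum_{i\notin S}|y_i|$. The row of (5) at which $|e_i|$ is largest over $S$ gives $(1-(k-1)\mu)\|e_S\|_\infty\le1+\mu D$. Since $1-(k-1)\mu\ge1/2$, we get

$$\|e_S\|_\infty\le2+\theta D/k.\tag{8}$$

Also $e^T\psi(y)=-\|Ae\|_2^2\le0$, so that

$$\sum_{i\notin S}y_i\psi(y_i)\le\|e_S\|_1\le2k+\theta D.\tag{9}$$

For real $z$ one has $(|\psi(z)|-\theta/2)^2\le z\psi(z)-\theta|z|+\theta^2/4$, with equality when $|z|\le1$. By (9), the left side of (6) is therefore at most $n\theta^2/4+2k$. This implies (6), because $(1-\theta/2)^2\ge1/4$.

Next let $\theta'=\min\{2\theta,1\}$. For real $z$ one has $z\psi(z)\ge\theta'|z|-\theta'^2/4$, so (9) gives $(\theta'-\theta)D\le2k+n\theta'^2/4$. Moreover
$$\frac{\theta\theta'^2}{4(\theta'-\theta)}=c,\qquad\frac{\theta}{\theta'-\theta}\le\frac1{1-\theta}.$$
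Substitution in (8) yields $\|e_S\|_\infty\le2+2/(1-\theta)+cn/k\le\Lambda-1$. □

By (3) and (4), $(A^TA+W)(x+\gamma d)=A^TAx_0$. At an extreme point of $X^\gamma$ the matrix on the left is non-singular, and so

$$x+\gamma d=x_0\iff Wx_0=0.\tag{10}$$

**Theorem 1** *In an $(n,k,\theta)$-instance, every minimizer of (2), for any $\gamma>0$, has at most $\alpha n+8k$ spurious indices. For $\gamma<x_{\min}/\Lambda$, the set $\{s^\gamma(x):x\in X^\gamma\}$ does not depend on $\gamma$, and each of its members agrees with $\operatorname{sgn}(x_0)$ on $S$. In particular, $\gamma^*\ge x_{\min}/\Lambda$.*

*Proof* Each spurious index contributes $(1-\theta/2)^2$ to the left side of (6), which proves the first claim.

If $\gamma<x_{\min}/\Lambda$, then $|u_i|>\Lambda$ on $S$. By (7), for $i\in S$ the entry $y_i$ has the sign of $(x_0)_i$ and $|y_i|>1$. Thus $Wx_0=0$, and (10) bounds $\gamma^*$. If also $\gamma'<x_{\min}/\Lambda$, then by (7) the entries of $y'=y-u+x_0/\gamma'$ on $S$ have the same two properties. Off $S$, $y'$ agrees with $y$. By Lemma 1(b), $\gamma'y'\in X^{\gamma'}$, and its sign vector is $s^\gamma(\gamma y)$. □

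## 3 Counting sign vectors

Counting all supports of the size allowed by Theorem 1 would give too large an exponent. Instead we split the path into polynomially many parts, on each of which the non-zero signs are confined to one fixed set of indices.

**Theorem 2** *Every $(n,k,\theta)$-instance satisfies $N\le 50n^2(1-\theta)^{-1}\,2^{\alpha n+9k}$.*

*Proof* Let $t=1/\gamma$, and let $\bar u(t)$ be obtained from $tx_0$ by truncating each entry to $[-\Lambda,\Lambda]$. Let $\bar y$ solve (5) for $\bar u(t)$, and put $h=tx_0-\bar u(t)$. If $h_i\ne0$, then $|\bar u_i|=\Lambda$, so by (7) $|\bar y_i|\ge1$ and $\bar y_i$ has the sign of $h_i$. Lemma 1(b) gives $v(tx_0)=v(\bar u(t))$.

Put $\ell(t)=\|\bar u(t)\|_1$, so that $\ell(t)\le k\Lambda\le6n/(1-\theta)$. Each entry of $\bar u(t)$ has a fixed sign and non-decreasing magnitude. Hence Lemma 1(a) gives
$$\|v(tx_0)-v(t'x_0)\|_2\le\|\bar u(t)-\bar u(t')\|_1=|\ell(t)-\ell(t')|.$$
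Classify the values of $t$ by the integer $\lfloor4n\ell(t)\rfloor$. There are at most $25n^2/(1-\theta)$ classes.

Fix a class and a member $t'$ of it. Let $v'=v(t'x_0)$ and $C=\{i:|v_i'|\ge1-1/(4n)\}$. If a sign vector $s$ occurs in this class and $s_i\ne0$, then $|s_i-v_i'|\le1/(4n)$. So $i\in C$ and $s_i=\operatorname{sgn}(v_i')$. The class thus contributes at most $2^{|C|}$ sign vectors.

At $t'$, each $i\in C\setminus S$ contributes at least
$$\Big(1-\frac\theta2-\frac1{4n}\Big)^2\ge\Big(1-\frac\theta2\Big)^2\Big(1-\frac1n\Big)$$
to the left side of (6). Since $|C|\le n$, it follows that $|C\setminus S|\le\alpha n+8k+1$. Therefore $|C|\le\alpha n+9k+1$, and the bound follows. □

## 4 Incoherent instances with long paths

The construction has two ingredients. The first is a form of the known fact that a line can meet all complementary cones of a positive definite matrix (Murty 1978; Fathi 1979). We include a proof by reflection, in the manner of Mairal and Yu (2012).

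**Lemma 3** *Let $r\ge1$ and $R=\{1,\dots,r\}$. There exist a symmetric positive definite $G\in\mathbb R^{r\times r}$, vectors $p,q\in\mathbb R^r$, and a family $\mathcal J$ of more than $2^{r-1}$ subsets of $R$, with $R\in\mathcal J$, such that the following holds. For every $J\in\mathcal J$ there are a number $\tau_J$ and non-negative vectors $\zeta^J,w^J$, with supports $J$ and $R\setminus J$ respectively, satisfying*

$$w^J=G\zeta^J-p-\tau_Jq.\tag{11}$$

*Here $\tau_R=0$, and $0<\tau_J<1$ for $J\ne R$.*

*Proof* We first obtain (11) for all $2^r$ subsets, with no restriction on the $\tau_J$. An invertible affine change of the $\tau_J$ can always be absorbed in $p$ and $q$. For $r=1$, take $G=q=1$, $p=0$, $\tau_\emptyset=-1$ and $\tau_{\{1\}}=1$.

Given data for $r$, translate so that every $\tau_J$ is negative, and put
$$G'=\begin{pmatrix}G&2q\\2q^T&K\end{pmatrix},\qquad p'=\begin{pmatrix}p\\0\end{pmatrix},\qquad q'=\begin{pmatrix}q\\K\end{pmatrix},\qquad \nu_J=\frac{2q^T\zeta^J}{K}-\tau_J.$$
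For large $K$, the matrix $G'$ is positive definite and every $\nu_J$ is positive. Substitution shows that the two triples $(\zeta,w,\tau)$ given by
$$\big((\zeta^J,0),\,(w^J,K\nu_J),\,\tau_J\big),\qquad\big((\zeta^J,\nu_J),\,(w^J,0),\,\tau_J+2\nu_J\big)$$
satisfy (11) for $G',p',q'$. They serve for $J$ and $J\cup\{r+1\}$, which completes the induction.

By (11), $\zeta^J$ is the unique minimizer of $\frac12\zeta^TG\zeta-(p+\tau_Jq)^T\zeta$ over $\zeta\ge0$. The $\tau_J$ are therefore distinct, and at least $2^{r-1}$ of them lie on one side of $\tau_R$. Keep the corresponding sets together with $R$, and apply an affine change of $\tau$. □

The second ingredient is a supply of nearly orthogonal vectors that cancel in groups. We take it from the classical quadratic phase sequences; see Alltop (1980).

**Lemma 4** *Let $P$ be an odd prime and $L=4(P-1)$. A Euclidean space $V$ of dimension $L-1$ contains $L+P^2$ unit vectors whose pairwise inner products are at most $1/(\sqrt P-1)$ in absolute value. Of these, $L$ are the vertices of a regular simplex centered at the origin. The others form $P$ groups of $P$ vectors, each group summing to zero.*

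*Proof* Let $V=\mathbf 1^\perp\subset\mathbb R^L$. For the simplex take the normalized projections onto $V$ of the coordinate vectors. Their pairwise inner products are $-1/(L-1)$.

For $i,j\in\mathbb Z_P$, put $\chi_z=2\pi(iz^2+jz)/P$ and take the unit vector
$$\frac1{\sqrt{2(P-1)}}\big(\cos\chi_z,\ \sin\chi_z,\ -\cos\chi_z,\ -\sin\chi_z\big)_{z=1,\dots,P-1}\in V.$$
For fixed $i$, these vectors sum to zero over $j$. The inner product of two distinct ones is $(\operatorname{Re}\Sigma-1)/(P-1)$, where $\Sigma$ is the complete exponential sum of a polynomial of degree one or two over $\mathbb Z_P$. Such a sum has modulus $0$ or $\sqrt P$, which gives the stated bound. The inner product with a simplex vertex is at most $(2(P-1)(1-1/L))^{-1/2}\le1/(\sqrt P-1)$ in absolute value. □

Besides the support, our matrix has three main blocks of columns. A large block $B$ stays in the quadratic region of the Huber function and keeps $x_i\le\gamma$ on $S$ until $\gamma$ is of order $k/n$. A small block $M$ stays in the linear region. It holds every entry of a third block $R$ very close to the breakpoint $x_j=\gamma$, where a small perturbation of the columns makes these entries follow (11).

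**Proposition 1** *Fix $0<\omega<\theta_1<\theta<1$, let $\kappa=(\theta_1-\omega)/(1-\theta_1)$, and fix $0<\varphi<\kappa\omega/(1+\kappa\omega)$. Let $k=k(n)=o(\sqrt n)$. For all large $n$ there are an integer $r=\varphi n+o(n)$ and an $(n,k,\theta)$-instance with $m=r+o(n)$ and $x_{\min}=1$ such that:*

*(a) More than $2^{r-1}$ distinct sign vectors occur at values of $\gamma$ for which the minimizer of (2) is unique.*

*(b) For $\gamma<\gamma^*$ the minimizer is unique, its sign vector is constant, and it has at least $r$ spurious indices.*

*(c) The critical value satisfies*
$$\frac1{\gamma^*}=\Big(\frac{\theta_1\omega(1-\omega)(1-\varphi)}{1-\theta_1}+o(1)\Big)\frac nk.$$

*Proof* **Parameters.** Choose an odd prime $P\in[k\sqrt n,\,4k\sqrt n]$ and let $L=4(P-1)$. Then $P^2\ge n$, $P=o(n)$ and $\sqrt P/k\to\infty$. Take disjoint index sets $S,M,R,B$ of sizes
$$k,\qquad L,\qquad r=P\lfloor\varphi n/P\rfloor,\qquad n_B=P\lfloor(n-k-L-r)/P\rfloor.$$
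Thus $n_B=(1-\varphi)n+o(n)$. Fewer than $P$ indices remain, and we call them idle. Set
$$\lambda=\sqrt{\mu/\theta},\qquad\beta=\sqrt{\frac{\mu(1-\theta)}{2(1+\kappa^2)}}.$$
Since $\lambda^{-2}=k+(k-1)\theta$, both $\lambda^{-2}$ and $\beta^{-2}$ are $O(k)$.

Take the data of Lemma 3 for the index set $R$. Replace $(G,p,q,\zeta^J,w^J)$ by $(\varepsilon G,\varepsilon^2p,\varepsilon^2q,\varepsilon\zeta^J,\varepsilon^2w^J)$, which preserves (11). The number $\varepsilon>0$ is chosen last, after $n$ is fixed. For small $\varepsilon$ the matrix $\Gamma=G(I-G)^{-1}$ is symmetric positive definite, and $\Gamma=(I+\Gamma)G$. Let $g_j$, $j\in R$, be a basis of $\mathbb R^r$ with Gram matrix $\Gamma$, and define
$$\hat p=\Gamma\mathbf 1+(I+\Gamma)(p+nq),\qquad\hat q=-n(I+\Gamma)q.$$
All of $g_j,\hat p,\hat q,\zeta^J,w^J$ tend to zero with $\varepsilon$.

**The matrix.** We work in the orthogonal sum of a plane with orthonormal basis $f_0,f_1$, the spaces $\mathbb R^{k-1}$, $V$ and $\mathbb R^r$, and one further axis for each idle index. An idle column is the unit vector of its own axis.

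For $i\in S$ let $a_i=\lambda f_0+z_i$, where the $z_i\in\mathbb R^{k-1}$ are the vertices of a regular simplex centered at the origin, with $\|z_i\|_2^2=1-\lambda^2$. (If $k=1$, then $\lambda=1$ and $z_i=0$.) Let $x_0$ be the indicator vector of $S$.

Put
$$h_M=\theta_1\lambda f_0+\beta f_1,\qquad h_B=\theta_1\lambda f_0-\kappa\beta f_1,$$
and for $i\in M\cup B\cup R$ define

$$a_i=h_i+\sigma_io_i,\qquad h_i=\begin{cases}h_M&i\in M,\\ h_B&i\in B,\\ (1+\hat p_i)h_M+\hat q_i\lambda f_0+g_i&i\in R.\end{cases}\tag{12}$$

Here $\sigma_i=(1-\|h_i\|_2^2)^{1/2}$, and the $o_i\in V$ are distinct vectors from Lemma 4. The block $M$ receives the simplex, and each of $B$ and $R$ receives whole groups. There are enough groups because $P^2\ge n$.

**Coherence and rank.** We have
$$\|h_M\|_2^2,\ \|h_B\|_2^2<\theta^2\lambda^2+\mu(1-\theta)/2=\mu(1+\theta)/2.$$
For small $\varepsilon$ the same bound holds for every $h_i$. So each $\sigma_i$ is positive and all columns are unit vectors. Idle columns are orthogonal to all others, and the remaining inner products are as follows.

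- Two columns in (12) have inner product at most $\mu(1+\theta)/2+1/(\sqrt P-1)$ in absolute value. This is at most $\mu$ for large $n$, because $\mu\ge\theta/(2k)$ and $\sqrt P/k\to\infty$.
- Two columns in $S$ have inner product $\lambda^2-(1-\lambda^2)/(k-1)=-\mu$.
- The inner product of a column in $S$ with a column in (12) tends to $\theta_1\lambda^2\in(0,\mu)$ as $\varepsilon\to0$.

The columns outside $B$ are linearly independent. Indeed, in a vanishing combination the idle coefficients are zero, and the $\mathbb R^r$ component shows that those on $R$ are zero. The $V$ component then makes the coefficients on $M$ equal, and the $f_1$ component makes them zero. The $\mathbb R^{k-1}$ and $f_0$ components do the same for $S$.

The number of columns outside $B$ equals the dimension $m$ of the space. Hence $A$ has rank $m=n-n_B=r+o(n)$, and $(A,x_0)$ is an $(n,k,\theta)$-instance.

**Solutions of (5).** Fix $J\in\mathcal J$, drop the index $J$ from $\zeta,w,\tau$, and put
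$$X=1-\tau/n,\qquad Z=1-\theta_1X,\qquad \bar\omega=\theta_1X-\kappa Z,\qquad Y=\kappa n_B\bar\omega-Z/\beta^2.$$
These numbers do not depend on $\varepsilon$. Uniformly in $J$,

$$\bar\omega=\omega+O(1/n),\qquad Y=\kappa\omega(1-\varphi)n+o(n).\tag{13}$$

Define $y_i=X$ on $S$, $y_i=\bar\omega$ on $B$, $y_i=0$ on idle indices, and $y_R=\mathbf 1+\zeta-w$. Define $y_M$ by

$$\sum_{i\in M}y_i=Y-\sum_{j\in R}(1+\hat p_j)y_j,\qquad\sum_{i\in M}\sigma_iy_io_i=-\sum_{j\in R}\sigma_jy_jo_j.\tag{14}$$

This system has a unique solution, since the $o_i$, $i\in M$, form an affine basis of $V$ and $\sigma_i$ is constant on $M$. Its left sides do not involve $\varepsilon$.

As $\varepsilon\to0$, the numbers $\sigma_jy_j$, $j\in R$, tend to a common limit, and $\sum_{j\in R}o_j=0$. So the right sides of (14) tend to $Y-r$ and $0$, and each $y_i$, $i\in M$, tends to $(Y-r)/L$. By (13) and the choice of $\varphi$, the number $Y-r$ is at least a positive constant times $n$, whereas $L=o(n)$. Taking $n$ large and then $\varepsilon$ small, we obtain for all $J\in\mathcal J$ simultaneously

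$$y_i>1\ \ (i\in M),\qquad0<\bar\omega<1,\qquad\|w\|_\infty<1,\qquad|\hat q^Ty_R|\le1.\tag{15}$$

Now set

$$t_J=X+\frac1k\Big(\frac X{\lambda^2}+\theta_1(Y+n_B\bar\omega)+\hat q^Ty_R\Big)=\big(\theta_1(1+\kappa)\omega(1-\varphi)+o(1)\big)\frac nk,\tag{16}$$

which is positive for large $n$. We claim that $y$ solves (5) for $u=t_Jx_0$.

Let $\xi=A(t_Jx_0-y)$. Its idle components are zero. Its $\mathbb R^{k-1}$ component is zero because $\sum_{i\in S} z_i=0$. Its $V$ component is zero by (14) and $\sum_{i\in B}o_i=0$. Its $f_1$ component is $-\beta(Y-\kappa n_B\bar\omega)=Z/\beta$, and its $f_0$ component is $X/\lambda$ by (16). Thus
$$\xi=\frac X\lambda f_0+\frac Z\beta f_1-\sum_{j\in R}y_jg_j.$$
Consequently $a_i^T\xi$ equals $X$ on $S$, $\theta_1X+Z=1$ on $M$, $\bar\omega$ on $B$, and $0$ on idle indices. On $R$, the identity $\Gamma=(I+\Gamma)G$ and (11) give
$$\begin{aligned}(A^T\xi)_R&=\mathbf 1+\hat p+X\hat q-\Gamma(\mathbf 1+\zeta-w)\\&=\mathbf 1+(I+\Gamma)(p+\tau q-G\zeta)+\Gamma w\\&=\mathbf 1-w.\end{aligned}$$
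The vectors $\zeta$ and $w$ are non-negative with disjoint supports. Together with (15), this shows $A^T\xi=\psi(y)$, as claimed.

**Conclusion.** By Lemma 1(a), any other solution of (5) has the same $\psi(y)$ and the same $Ay$. It agrees with $y$ on $B$, because $|\bar\omega|<1$. It then agrees with $y$ everywhere, because the other columns are independent. So $y/t_J$ is the unique minimizer for $\gamma=1/t_J$. Its sign vector is the indicator of $M\cup J$, which proves (a).

For $J=R$ we have $X=1$. By Lemma 1(b), for every $t>t_R$ the vector $y+(t-t_R)x_0$ solves (5) for $tx_0$, and it is unique by the same argument. The sign vector is therefore the indicator of $S\cup M\cup R$ for all $\gamma<1/t_R$. At $\gamma=1/t_R$ it vanishes on $S$. By (10), $\gamma^*=1/t_R$. This proves (b), and (c) follows from (16) because $1+\kappa=(1-\omega)/(1-\theta_1)$. □

## 5 Sharpness of the bounds

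It remains to choose the parameters of Proposition 1.

**Theorem 3** *Fix $\theta\in(0,1)$ and $\eta>0$, and let $k=k(n)=o(\sqrt n)$. For all large $n$ the following hold.*

*(a) Some $(n,k,\theta)$-instance has $\gamma^*\le(1+\eta)\,kx_{\min}/(cn)$.*

*(b) Some $(n,k,\theta)$-instance with $m\le\alpha n$ has at least $2^{(\alpha-\eta)n}$ distinct sign vectors, each occurring at a unique minimizer. For all $\gamma<\gamma^*$, its minimizer is unique and has at least $(\alpha-\eta)n$ spurious indices.*

*Consequently, over all $(n,k,\theta)$-instances,*
$$\inf\frac{\gamma^*}{x_{\min}}=(1+o(1))\frac{k}{cn},\qquad\max N=2^{(\alpha+o(1))n},$$
*and the largest number of spurious indices that persist as $\gamma\to0$ is $(\alpha+o(1))n$.*

*Proof* For (a), let $\theta_1$ tend to $\theta$, let $\omega<\theta_1$ tend to $\min\{\theta,1/2\}$, and let $\varphi$ tend to $0$ within its allowed range. The constant in Proposition 1(c) tends to $c$. Fix parameters for which it exceeds $c/(1+\eta)$.

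For (b), take $\omega=\theta_1/2$. Then $\kappa\omega=\theta_1^2/(4(1-\theta_1))$, and
$$\frac{\kappa\omega}{1+\kappa\omega}=\frac{\theta_1^2}{(2-\theta_1)^2}.$$
With $\theta_1$ close to $\theta$, there is an allowed $\varphi$ with $\alpha-\eta<\varphi<\alpha$. Apply parts (a) and (b) of Proposition 1.

The final assertions follow by comparison with Theorems 1 and 2, since $k=o(n)$. □

**Example 1** Let $k=1$ and $\mu=\theta=1/2$, so that $c=1/4$ and $\alpha=1/9$. In our instances $b$ is then simply a column of $A$, and the Lasso selects that column alone for every $\gamma<1$. By Theorem 3, extrapolation from (2) can require $\gamma$ to be as small as $(4+o(1))/n$. On another matrix, the minimizers pass through $2^{n/9-o(n)}$ sign vectors and end with $n/9-o(n)$ spurious indices. Any smaller fixed $\mu>0$ changes only the constants.

**Remark 1** Proposition 7 of Kızılkale and Pınar (2021) gives a sufficient condition for (2) to have a minimizer with sign vector $\operatorname{sgn}(x_0)$ for small $\gamma$. The instances of Theorem 3(b) have no such minimizer. Hence no positive coherence bound independent of $n$ implies that condition, even for $k=1$. Nor can such a bound turn the support inclusions of their Theorem 1 into equalities.

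**Remark 2** The exponential lower bound applies to methods that visit every sign vector on the path. It does not apply to methods that reduce $\gamma$ in large steps. By Theorem 1, repeated halving from $\gamma=\|x_0\|_\infty$ reaches exact extrapolation after $O(\log(\Lambda\|x_0\|_\infty/x_{\min}))$ computations of an extreme point minimizer.

The matrices of Sect. 4 are finely tuned, and we make no claim about typical matrices. Whether $c$ and $\alpha$ remain optimal when $k$ is of order $\sqrt n$ or larger is left open.
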